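\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{\bf Remark}
\def\E{\mathbb{E}}
\def\F{\mathbb{F}}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\Z{\mathbb{Z}}
\def\Tr{\mathrm{Tr}}
\def\inv{\mathrm{invcov}}

\begin{document}
\title[Exact Substitutes for the Haar Measure]{Exact Substitutes for the Haar Measure in Singular Covariance Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The invcov estimator of Marzetta, Tucci and Simon compresses an $m\times m$ covariance matrix to a Haar distributed subspace of dimension $p$, inverts it there, and averages. We ask how much of this randomness is needed. A law on subspaces gives an estimator that always preserves eigenvectors if and only if it gives exactly the Haar estimator. In the complex case, where the Haar measure has dimension $2p(m-p)$, the smallest Hausdorff dimension of such a law is $2\max(p,m-p)$. We also find the minimum for real data and for any number of matched moments. The optimal laws are built from Riesz products over division algebras, and outside a few cases no law carried by manifolds attains the minimum. Finally, $p$ randomly selected rows of a Haar symplectic matrix give exactly the same estimator as $p$ rows of a Haar unitary matrix.
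\end{abstract}

\maketitle

\section{Introduction}

Many procedures in statistics and signal processing require the inverse of an $m\times m$ covariance matrix. When there are fewer observations than variables, the sample covariance matrix $K$ has no inverse. The usual remedy is diagonal loading, which adds a multiple of the identity to $K$. It changes the eigenvalues and keeps the eigenvectors.

Marzetta, Tucci and Simon \cite{MTS} proposed to reduce the dimension instead. For a Haar distributed $p\times m$ matrix $\Phi$ with $\Phi\Phi^*=I_p$, they defined
\begin{equation}\label{eq:def}
\inv_p(K)=\E(X_K),\qquad X_K=\Phi^*(\Phi K\Phi^*)^{-1}\Phi .
\end{equation}
This estimator also keeps the eigenvectors of $K$, and Tucci and Wang \cite{TW} showed that it is a polynomial in $K$. The same expectation governs the convergence of sketch-and-project methods with Gaussian sketches (see \cite{DR}). Since the Haar average is hard to handle, Tucci and Wang looked for simpler sources of randomness. Their hybrid estimator $\tilde K_{\theta,m,p}$ replaces $\Phi$ by the matrix $V_\sigma$ formed by rows $\sigma(1),\ldots,\sigma(p)$ of $I_m$, where $\sigma$ is a random permutation with the Ewens distribution of parameter $\theta$. This estimator no longer preserves eigenvectors in general.

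These two papers suggest the following question. \emph{How small can a random family of compressions be, if the averaged inverse is still to preserve the eigenvectors of every $K$?} We answer it for all $m$ and $p$, over both $\R$ and $\C$.

Earlier replacements for the Haar measure are asymptotic or are restricted in degree. LeJeune et al.\ \cite{LPJBT} showed that the large dimensional equivalence between $X_K$ and a loaded inverse extends to asymptotically free sketches. Finite designs reproduce polynomial averages up to a fixed degree \cite{SZ}, whereas $X_K$ involves all degrees at once. Marcus, Spielman and Srivastava \cite{MSS} proved that signed permutations can replace a Haar orthogonal matrix $Q$ in the expected characteristic polynomial of $A+QBQ^T$. In integral geometry, the cosine transforms on Grassmannians, which are relatives of \eqref{eq:def}, can have nontrivial kernels \cite{GH,AB,Zhang}. One can then perturb the Haar density without changing the transform, but the perturbed measure still has full dimension. We have not found a determination of the smallest possible dimension in this literature.

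In Section \ref{sec:prop} we call a law for $\Phi$ \emph{exact} if it gives the estimator $\inv_p$ for all $K$. We prove a converse to the theorem of Tucci and Wang: a law whose estimator always commutes with $K$ is exact. We also define \emph{$k$-exact} laws, which reproduce all joint moments of the matrices $X_K$ up to order $k$.

Section \ref{sec:min} contains the main result. Put $\beta=1$ for real data and $\beta=2$ for complex data. The smallest Hausdorff dimension of a $k$-exact law on the Grassmannian is
\begin{equation}\label{eq:Delta}
\Delta_k=\min\{2k,\ \beta p,\ \beta(m-p)\}\cdot\max\{p,\ m-p\}.
\end{equation}
For complex data with $m=100$ and $p=50$, the Haar measure has dimension $5000$, while dimension $100$ is necessary and sufficient to obtain the same estimator. The construction combines classical Riesz products \cite{Zyg} with the division algebra lattices used in space--time coding \cite{SRS,EKPKL}. It produces a singular measure all of whose projections in a given family are regular. A phenomenon of this kind was found for self-similar measures by Algom, Rodriguez Hertz and Wang \cite{ARW}.

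In Section \ref{sec:hybrid} we return to permutations. For even $m$ and $\theta=1$, the hybrid estimator of \cite{TW} becomes exactly $\inv_p$ when it is averaged over a random symplectic basis. In Section \ref{sec:smooth} we show that fractal laws are usually unavoidable in \eqref{eq:Delta}. For complex data and $k=1$, the minimum is attained on manifolds if and only if $\min(p,m-p)=1$, or $\min(p,m-p)=2$ and $m$ is even. Two auxiliary lemmas are proved in the appendices.

\medskip
{\bf Notation:} The field $\F$ is $\R$ or $\C$, and $\beta=\dim_\R\F$. We fix $1\le p<m$ and $k\ge1$, and set
$$
q=m-p,\qquad n=\max(p,q),\qquad r=2k/\beta .
$$
Matrices carry the real inner product $\langle A,B\rangle=\mathrm{Re}\,\Tr(AB^*)$ and its norm $|A|$. We write $K>0$ if $K$ is Hermitian positive definite with entries in $\F$. The Grassmannian $G_{p,m}$ is the set of orthogonal projections of rank $p$ in $\F^m$, and $\mu$ is its Haar measure. The dimension of a probability measure is the infimum of the Hausdorff dimensions of the Borel sets of full measure. The Fourier transform is $\hat g(\xi)=\int g(Y)e^{-2\pi i\langle\xi,Y\rangle}dY$. The positive constants $c,C$ may change from line to line.

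\section{Some Properties of Exact Ensembles}\label{sec:prop}

An \emph{ensemble} is a Borel probability measure $\nu$ on $G_{p,m}$. Write $P\in G_{p,m}$ as $P=\Phi^*\Phi$ with $\Phi\Phi^*=I_p$. The matrix $X_K$ is unchanged when $\Phi$ is multiplied on the left by an invertible matrix, so it is a function of $P$. We put $\inv_\nu(K)=\E_\nu(X_K)$. The ensemble is \emph{$k$-exact} if
$$
\E_\nu(X_{K_1}\otimes\cdots\otimes X_{K_k})=\E_\mu(X_{K_1}\otimes\cdots\otimes X_{K_k})
\quad\text{for all }K_1,\ldots,K_k>0,
$$
and \emph{exact} if it is $1$-exact. Since $\Tr(KX_K)=p$, a $k$-exact ensemble is $j$-exact for every $j\le k$.

\subsection{Ensembles that preserve eigenvectors}

\begin{theorem}\label{thm:eig}
For an ensemble $\nu$ the following are equivalent.
\begin{enumerate}
\item For every $K>0$, the matrix $\inv_\nu(K)$ commutes with $K$.
\item For every $K>0$, the matrix $\inv_\nu(K)$ is a polynomial in $K$.
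\item The ensemble $\nu$ is exact.
\item For every Hermitian $K$ and every Borel function $f\ge0$ for which the right hand side is finite,
$$
\E_\nu\big(\Phi^*f(\Phi K\Phi^*)\Phi\big)=\E_\mu\big(\Phi^*f(\Phi K\Phi^*)\Phi\big).
$$
\end{enumerate}
\end{theorem}

\begin{remark}
Statement (4) covers singular sample covariance matrices. Taking $f=\mathbf 1_{\{0\}}$ shows that $\Phi K\Phi^*$ is $\nu$-almost surely invertible whenever it is $\mu$-almost surely invertible. Taking $f(x)=x^{-1}\mathbf 1_{x>0}$ then gives $\inv_\nu(K)=\inv_p(K)$ whenever the latter is finite.
\end{remark}

\begin{proof}
Assume (1), and let $\Psi_\nu(K)=\E_\nu\log\det(\Phi K\Phi^*)$. The gradient of $\Psi_\nu$ is $\inv_\nu$. For every skew-Hermitian $A$ and every $K>0$,
$$
\frac{d}{dt}\Big|_{t=0}\Psi_\nu(e^{tA}Ke^{-tA})=\Tr\big(\inv_\nu(K)(AK-KA)\big)=0 .
$$
Thus $\Psi_\nu$ is invariant under conjugation by $U(m)$, or by $SO(m)$ in the real case. This group is transitive on $G_{p,m}$, so averaging over it gives $\Psi_\nu=\Psi_\mu$. Taking gradients proves (3).

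The implication (3)$\Rightarrow$(2) is the theorem of \cite{TW}. Over either field, $\inv_p(K)$ commutes with every isometry that commutes with $K$. It is therefore scalar on each eigenspace of $K$, and so is a polynomial in $K$. The implications (2)$\Rightarrow$(1) and (4)$\Rightarrow$(3) are immediate.

Finally assume (3). For small $t$ we have $X_{I+tK}=\sum_{l\ge0}(-t)^l\Phi^*(\Phi K\Phi^*)^l\Phi$. Hence, for every vector $u$, the compactly supported measure
$$
B\mapsto\E\big(u^*\Phi^*\mathbf 1_B(\Phi K\Phi^*)\Phi u\big)
$$
has the same moments under $\nu$ as under $\mu$. The two measures coincide, which proves (4).
\end{proof}

\subsection{A small ball estimate}

\begin{lemma}\label{lem:ball}
Let $\nu$ be $k$-exact, and let $U$ be an $m\times s$ matrix with orthonormal columns, where $s\le r$. Then for all $\delta>0$,
\begin{equation}\label{eq:ball}
\nu\big(|PU|\le\delta\big)\le C\delta^{\beta sp},\qquad
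\nu\big(|(I-P)U|\le\delta\big)\le C\delta^{\beta sq},
\end{equation}
where $C$ depends only on $m$.
\end{lemma}

\begin{proof}
Let $\mathcal E$ be the closed linear span in $C(G_{p,m})$ of the entries of the matrices $X_K$, $K>0$. It contains the constants, and
\begin{equation}\label{eq:prod}
\E_\nu(f_1\cdots f_k)=\E_\mu(f_1\cdots f_k)\qquad\text{for }f_1,\ldots,f_k\in\mathcal E .
\end{equation}
If a family of functions in $\mathcal E$ is jointly smooth in $P$ and a parameter, its derivatives and integrals in the parameter lie in $\mathcal E$.

We claim that if $W$ has at most $2/\beta$ orthonormal columns, then $\mathcal E$ contains every continuous function of $A=W^*PW$. If $W$ is a single column $w$, then $w^*X_{I+tww^*}w=A/(1+tA)$. The derivatives at $t=0$ give all powers of $A$, and the claim follows.

The remaining case is $\F=\R$ with two columns. For $K>0$ we have
$$
\log\det(\Phi K\Phi^*)=\int_0^1\Tr\big((K-I)X_{I+t(K-I)}\big)\,dt\in\mathcal E .
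$$
Choosing $K=I+WT^{-1}W^*$ shows that $\log\det(T+A)\in\mathcal E$ for every $2\times2$ matrix $T=(t_{ij})>0$. By direct differentiation,
$$
\Big(\frac{\partial^2}{\partial t_{11}\partial t_{22}}-\frac14\frac{\partial^2}{\partial t_{12}^2}\Big)\log\det(T+A)=\frac1{2\det(T+A)} .
$$
So it is enough to show that the functions $A\mapsto\det(T+A)^{-1}$ span a dense subspace of $C(\{0\le A\le I_2\})$. Suppose that a complex measure $\omega$ annihilates all of them, and let $L(B)=\int e^{-\Tr(AB)}d\omega(A)$. Then for all $T>0$,
$$
0=\pi^2\int\frac{d\omega(A)}{\det(T+A)}=\int_{\R^{2\times2}}e^{-\Tr(TGG^*)}L(GG^*)\,dG .
$$
By uniqueness of Laplace transforms and continuity, $L$ vanishes on the positive definite cone. By the same uniqueness, $\omega=0$. This proves the claim.

Now split $U$ into at most $k$ blocks $W_i$, each with at most $2/\beta$ columns. By the claim and \eqref{eq:prod}, the joint law of the matrices $W_i^*PW_i$ is the same under $\nu$ and $\mu$. The same then holds for the law of $|PU|^2=s-|(I-P)U|^2$.

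Under $\mu$, the variable $|PU|$ is distributed as $|G_1(G^*G)^{-1/2}|$, where $G$ is an $m\times s$ standard Gaussian matrix, $G_1$ consists of its first $p$ rows and $G_2$ of the others. If this is at most $\delta\le1/2$, then $G_1^*G_1\le\delta^2G^*G$, and so $|G_1|\le2\delta|G_2|$. Conditioning on $G_2$ bounds the probability by $C\delta^{\beta sp}$. Exchanging $p$ and $q$ gives the second estimate.
\end{proof}

\section{The Exact Ensembles of Smallest Dimension}\label{sec:min}

In our notation, the number \eqref{eq:Delta} is $\Delta_k=\beta n\min(r,p,q)$.

\begin{theorem}\label{thm:main}
The minimum of the dimensions of the $k$-exact ensembles on $G_{p,m}$ is $\Delta_k$. More precisely:
\begin{enumerate}
\item Every $k$-exact ensemble gives mass at most $C\delta^{\Delta_k}$ to each ball of radius $\delta$.
\item Some $k$-exact ensemble is carried by a countable union of compact sets of upper box dimension at most $\Delta_k$.
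\end{enumerate}
\end{theorem}

\begin{remark}
By Theorem \ref{thm:eig}, a complex ensemble that preserves the eigenvectors of every $K$ has dimension at least $2\max(p,m-p)$, and this value is attained. In particular, no choice of measure on permutations makes the hybrid estimator preserve all eigenvectors.
\end{remark}

\begin{remark}
A $2$-exact ensemble also reproduces the covariance of $X_K$. An average of independent draws from it therefore has the same mean square error as an average of equally many Haar draws, for every $K>0$. Dimension $4\max(p,m-p)$ always suffices for this.
\end{remark}

\begin{remark}
The theorem can be read as a count of bits. Fix a failure probability in $(0,1)$. A draw from the ensemble in (2) can be specified to accuracy $\delta$ with $(\Delta_k+o(1))\log_2(1/\delta)$ bits as $\delta\to0$. By (1), every $k$-exact ensemble needs at least $\Delta_k\log_2(1/\delta)-O(1)$ bits.
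\end{remark}

\begin{proof}[Proof of (1)]
Let $P_0$ be the center of the ball and let $s=\min(r,p,q)$. If $p\le q$, take for $U$ a set of $s$ orthonormal columns in the range of $P_0$. Then $|(I-P)U|\le|P-P_0|$, and the second estimate in \eqref{eq:ball} applies. If $p>q$, take the columns in the kernel of $P_0$ and use the first estimate. By the mass distribution principle, every set of positive measure has Hausdorff dimension at least $\Delta_k$.
\end{proof}

The rest of this section proves (2). If $r\ge\min(p,q)$, then $\Delta_k=\beta pq$ and we may take $\nu=\mu$. So we assume that $r<\min(p,q)$.

\subsection{The frequencies of the estimator}
Let $\mathcal V=\F^{n\times n}$, a space of real dimension $d=\beta n^2$, and let $\mathcal R\subset\mathcal V$ be the cone of matrices of rank at most $r$. For $Y\in\mathcal V$, let $Z$ be its upper left $p\times q$ block, and put
$$
\Phi_Y=[\,I_p\ \ Z\,],\qquad P_Y=\Phi_Y^*(\Phi_Y\Phi_Y^*)^{-1}\Phi_Y\in G_{p,m}.
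$$
The row space of a standard Gaussian matrix $[\,G_1\ G_2\,]$, with $G_1$ of size $p\times p$, is Haar distributed. The matrix $Z=G_1^{-1}G_2$ has the matrix Cauchy density $c\det(I+ZZ^*)^{-\beta m/2}$. Give the remaining real coordinates of $Y$ independent Cauchy laws. We obtain a continuous probability density $H$ on $\mathcal V$ under which $P_Y$ has law $\mu$, and which satisfies
\begin{equation}\label{eq:H}
H(Y)\ge c(1+|Y|)^{-C}.
\end{equation}

By a \emph{test function} we mean an entry of $X_{K_1}\otimes\cdots\otimes X_{K_k}$, with all $K_i>0$, evaluated at $P_Y$. It is a bounded continuous function of $Y$. The next lemma says that its frequencies lie in $\mathcal R$.

\begin{lemma}\label{lem:freq}
Let $g$ be a Schwartz function on $\mathcal V$ such that $\hat g$ vanishes on a neighborhood of $\mathcal R$. Then $\int fg\,dY=0$ for every test function $f$.
\end{lemma}

\begin{proof}
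Put $A_i=\Phi_YK_i\Phi_Y^*$. Then $X_{K_i}=\Phi_Y^*\,\mathrm{adj}(A_i)\,\Phi_Y/\det A_i$, and
$$
\frac1{\det A_i}=\pi^{-p}\int_{\F^{(2/\beta)\times p}}\exp\big(-\Tr([\,x_i\ \ x_iZ\,]K_i[\,x_i\ \ x_iZ\,]^*)\big)\,dx_i .
$$
Stacking $x_1,\ldots,x_k$ into an $r\times p$ matrix $x$, we get
$$
f(Y)=Q(Y)\int_{\F^{r\times p}}\varphi(x,xZ)\,dx,
$$
where $Q$ is a polynomial in the real coordinates of $Y$ and $0\le\varphi(x,w)\le e^{-c|x|^2}$.

Fix $x$, and consider the image of the finite complex measure $Qg\,dY$ under the linear map $Y\mapsto xZ$. Its Fourier transform at $w$ is $\widehat{Qg}(\xi)$, where $\xi$ is the matrix $x^*w$ padded with zeros. Now $\xi\in\mathcal R$, and $\widehat{Qg}$ is a linear combination of derivatives of $\hat g$. So the image measure is zero, and $\int\varphi(x,xZ)Q(Y)g(Y)\,dY=0$. Fubini's theorem finishes the proof.
\end{proof}

\subsection{Lattices that avoid matrices of low rank}
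We want to multiply a density by sharply peaked periodic functions without changing its Fourier transform near $\mathcal R$. This calls for a lattice of frequencies that stays away from $\mathcal R$. The following lemma is known from the theory of space--time codes \cite{EKPKL}. A proof is included in Appendix \ref{app:lattice}.

\begin{lemma}\label{lem:lattice}
There is a lattice $\Lambda\subset\mathcal V$ of full rank $d$ such that $|\det\gamma|\ge1$ for every nonzero $\gamma\in\Lambda$.
\end{lemma}

If $s_1\ge\cdots\ge s_n$ are the singular values of a nonzero $\gamma\in\Lambda$, then $1\le|\gamma|^rs_{r+1}^{n-r}$. Therefore
\begin{equation}\label{eq:dist}
\mathrm{dist}(\gamma,\mathcal R)\ge s_{r+1}\ge|\gamma|^{-r/(n-r)} .
\end{equation}

We also need starting densities with bounded frequencies. Call a function \emph{band-limited} if it is a Schwartz function whose Fourier transform has compact support. The next lemma is proved in Appendix \ref{app:band}.

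\begin{lemma}\label{lem:band}
A continuous probability density satisfying \eqref{eq:H} is a countable convex combination, convergent in $L^1$, of band-limited probability densities.
\end{lemma}

\subsection{The Riesz product}

\begin{proposition}\label{prop:riesz}
Let $h$ be a band-limited probability density on $\mathcal V$. There is a probability measure $\eta$ such that $\int f\,d\eta=\int fh\,dY$ for every test function $f$, and which is carried by a countable union of compact sets of upper box dimension at most $\beta nr$.
\end{proposition}

\begin{proof}
We use the Jackson kernel
$$
F_N(x)=\frac{3}{N(2N^2+1)}\Big(\frac{\sin\pi Nx}{\sin\pi x}\Big)^4 .
$$
It is a nonnegative trigonometric polynomial of period $1$, mean $1$ and degree $2N-2$. Since $\int_0^1(\sin\pi Nx/\sin\pi x)^2dx=N$, it satisfies
\begin{equation}\label{eq:jackson}
\int_0^1\sin^2(\pi x)F_N(x)\,dx\le\frac2{N^2}.
\end{equation}

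Let $\gamma_1,\ldots,\gamma_d$ be a basis of $\Lambda$ and let $B=2\sum_a|\gamma_a|\ge1$. Choose $\rho_0\ge1$ such that $\hat h$ is supported in $\{|\xi|\le\rho_0\}$. For $j\ge1$ define
\begin{equation}\label{eq:scales}
N_j=2^{(n-r)j},\qquad t_j=2\rho_{j-1}(BN_j)^{r/(n-r)},\qquad \rho_j=2BN_jt_j,
\end{equation}
and
$$
\psi_j(Y)=\prod_{a=1}^dF_{N_j}\big(t_j\langle\gamma_a,Y\rangle\big),\qquad h_0=h,\qquad h_j=h_{j-1}\psi_j .
$$

\emph{Convergence and exactness.}
The trigonometric polynomial $\psi_j$ has constant term $1$. Its other frequencies have the form $t_j\gamma$ with $\gamma\in\Lambda$ and $0<|\gamma|\le BN_j$. By \eqref{eq:dist}, every frequency of this form satisfies
\begin{equation}\label{eq:gap}
\mathrm{dist}(t_j\gamma,\mathcal R)\ge2\rho_{j-1}.
\end{equation}
By induction $h_j$ is a nonnegative Schwartz function, and $\hat h_j$ is supported in the ball of radius $\rho_{j-1}+BN_jt_j\le\rho_j$. It follows from \eqref{eq:gap} that
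\begin{equation}\label{eq:stable}
\hat h_j=\hat h_{j-1}\quad\text{on}\quad\mathcal U_{j-1}:=\{\xi:\ \mathrm{dist}(\xi,\mathcal R)<\rho_{j-1}\}.
\end{equation}
The open sets $\mathcal U_j$ contain $0$ and increase to $\mathcal V$. Thus each $h_j$ is a probability density. By L\'evy's continuity theorem, $h_j\,dY$ converges weakly to a probability measure $\eta$ with $\hat\eta=\hat h_j$ on $\mathcal U_j$. For a test function $f$, Lemma \ref{lem:freq} and \eqref{eq:stable} give $\int fh_j\,dY=\int fh_{j-1}\,dY$. Hence $\int f\,d\eta=\int fh\,dY$.

\emph{Concentration.}
Use the linear coordinates $y_a=\langle\gamma_a,Y\rangle$. The frequencies $0$ and $\pm t_j\gamma_a$ of $\sin^2(\pi t_jy_a)$ have norm less than $\rho_j$, so
$$
\int\sin^2(\pi t_jy_a)\,d\eta=\int\big(\sin^2(\pi t_jy_a)\,\psi_j\big)\,h_{j-1}\,dY .
$$
The nonzero frequencies of the expression in parentheses again have the form $t_j\gamma$ with $0<|\gamma|\le BN_j$. By \eqref{eq:gap} they lie outside the support of $\hat h_{j-1}$. Only the constant term contributes, and it is at most $2/N_j^2$ by \eqref{eq:jackson}. Since $|\sin\pi x|\ge2\,\mathrm{dist}(x,\Z)$, Markov's inequality gives
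$$
\eta\big(\mathrm{dist}(t_jy_a,\Z)>j/N_j\big)\le\frac1{2j^2}.
$$
By the Borel--Cantelli lemma, $\eta$ is carried by the union over $J\ge1$ of the compact sets $\{Y:\ y_1,\ldots,y_d\in\mathcal C_J\}$, where
$$
\mathcal C_J=\{y\in[-J,J]:\ \mathrm{dist}(t_jy,\Z)\le j/N_j\ \text{ for all }j\ge J\}.
$$

\emph{Dimension.}
By \eqref{eq:scales},
$$
t_j=2B^{r/(n-r)}2^{rj}\rho_{j-1},\qquad\rho_j=4B^{n/(n-r)}2^{nj}\rho_{j-1}.
$$
For $j\ge J$, the set $\mathcal C_J$ is covered by closed intervals centered at points of $t_j^{-1}\Z$, of length $\delta_j=2j/(t_jN_j)=4Bj/\rho_j$. Let $M_j$ be the number of these intervals that meet $\mathcal C_J$. An interval of length $\delta_{j-1}$ meets at most
$$
t_j(\delta_{j-1}+\delta_j)+1\le Cj2^{rj}
$$
of them. Hence $M_j\le Cj2^{rj}M_{j-1}$ for $j>J$, and
$$
\log_2M_j\le\frac r2j^2+O(j\log j),\qquad\log_2\frac1{\delta_j}=\frac n2j^2+O(j).
$$
Since $\log\delta_{j+1}/\log\delta_j\to1$, the upper box dimension of $\mathcal C_J$ is at most $r/n$. That of $\mathcal C_J^d$ is therefore at most $dr/n=\beta nr$.
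\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} (2)]
Write $H=\sum_lc_lh^{(l)}$ as in Lemma \ref{lem:band}, and let $\eta_l$ be the measure that Proposition \ref{prop:riesz} associates with $h^{(l)}$. Let $\nu$ be the law of $P_Y$ when $Y$ has law $\sum_lc_l\eta_l$. Every test function has the same integral against this law as against $H$, so $\nu$ is $k$-exact. The map $Y\mapsto P_Y$ is Lipschitz on bounded sets, so it does not increase the upper box dimension of a compact set. Since $\beta nr=\Delta_k$, the theorem follows.
\end{proof}

\section{A Symplectic Hybrid Method}\label{sec:hybrid}

We now give exact ensembles that are simple to sample. In this section $\F=\C$ and $m$ is even. Let $J$ be the block diagonal matrix with $m/2$ blocks $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. Let $S$ be Haar distributed on the compact symplectic group $Sp(m/2)=\{S\in U(m):\ SJS^T=J\}$. Let $\Pi$ be an independent uniform signed permutation matrix, and let $W$ be Haar distributed on $U(m)$.

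\begin{theorem}\label{thm:sp}
Let $U=S\Pi$ or $U=\Pi S$.
\begin{enumerate}
\item For every $P_0\in G_{p,m}$, the law of $U^*P_0U$ is exact.
\item For all Hermitian $A$ and $B$, the matrices $A+U^*BU$ and $A+W^*BW$ have the same expected empirical spectral measure.
\end{enumerate}
\end{theorem}

\begin{remark}
Take $U=\Pi S$ and $P_0=\mathrm{diag}(I_p,0)$. The signs cancel, and we get $\Phi=V_\sigma S$ with $\sigma$ a uniform permutation. In terms of the hybrid estimator of \cite{TW},
$$
\inv_p(K)=\E\Big(S^*\,\widetilde{(SKS^*)}_{1,m,p}\,S\Big).
$$
For $2\le p\le m-2$ this ensemble is singular with respect to $\mu$. Indeed, $|\Phi J\Phi^T|^2$ is then a nonconstant real analytic function on $G_{p,m}$, and it is always an integer when $\Phi=V_\sigma S$.
\end{remark}

\begin{remark}\label{rem:quat}
Let $p$ be even, and identify $\C^m$ with $\mathbb H^{m/2}$. Take $U=S\Pi$, and let $P_0$ project onto a quaternionic subspace. The ensemble is carried by finitely many copies of a quaternionic Grassmannian, of dimension $pq$. When $\min(p,q)=2$ this is the minimum $\Delta_1$.
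\end{remark}

\begin{remark}
For $p=1$, statement (1) reduces to the transitivity of $Sp(m/2)$ on the sphere. West, Mele, Larocca and Cerezo \cite{WMLC} studied this coincidence of symplectic and unitary averages, and showed that it fails in rank two. The permutation restores it for the quantities considered here. Statement (2) is an analogue, for the mean spectral measure, of the quadrature formula in \cite{MSS}. Our use of exterior powers follows Hall, Puder and Sawin \cite{HPS}.
\end{remark}

\begin{proof}
We first show that for all complex matrices $A,B$ and all $l\ge1$,
\begin{equation}\label{eq:trace}
\E\,\Tr\big((AU^*BU)^l\big)=\E\,\Tr\big((AW^*BW)^l\big).
\end{equation}
As in \cite{MTS,TW}, we expand in Schur polynomials of hook shape:
$$
\Tr(M^l)=\sum_{b=0}^{\min(l,m)-1}(-1)^bs_{(l-b,1^b)}(M).
$$
Let $\kappa$ be a hook, and let $\varrho$ be the polynomial representation with character $s_\kappa$, acting on $V_\kappa$. Then $s_\kappa(AU^*BU)=\Tr(\varrho(A)\varrho(U)^{-1}\varrho(B)\varrho(U))$. So it suffices to show that $\E R(U^{-1})=0$ for every nontrivial irreducible constituent $R$ of the $U(m)$-module $\mathrm{End}(V_\kappa)=V_\kappa\otimes V_\kappa^*$. This expectation is a product of $\E R(S)$ and $\E R(\Pi)$, which are the projections onto the vectors fixed by the two subgroups. We show that one of them vanishes.

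Let $w_1\ge\cdots\ge w_m$ be the highest weight of $R$, so that $\sum w_i=0$. It is the sum of $\kappa$ and a weight of $V_\kappa^*$, and all weights of $V_\kappa^*$ have nonpositive entries. Hence $w_2\le\kappa_2\le1$. Since $\mathrm{End}(V_\kappa)$ is self-dual, we also have $w_{m-1}\ge-1$.

Suppose that $R$ has a nonzero vector fixed by $Sp(m/2)$. By the classical description of the spherical representations of this pair \cite[Chapter VII, \S6]{Mac}, we have $w_1=w_2,\ \ldots,\ w_{m-1}=w_m$. (Negative weights are reduced to partitions by a power of the determinant, which is trivial on $Sp(m/2)$.) Thus $w=(1^j,0^{m-2j},(-1)^j)$ for some $j\ge1$, and $R$ is a nontrivial constituent of $\mathrm{End}(\bigwedge^j\C^m)$. The signed permutations act irreducibly on $\bigwedge^j\C^m$, because the coordinate lines carry distinct characters of the sign matrices and are permuted transitively. By Schur's lemma they fix only the scalars in $\mathrm{End}(\bigwedge^j\C^m)$. So $\E R(\Pi)=0$, and \eqref{eq:trace} follows.

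Take $A=K$ and $B=P_0$ in \eqref{eq:trace}. We see that $\Phi K\Phi^*$ has the same expected spectral measure as under $\mu$. In particular $\E\log\det(\Phi K\Phi^*)$ is the same for all $K>0$, and taking gradients proves (1).

For (2), apply \eqref{eq:trace} to $I+\varepsilon A$ and $I+\varepsilon B$. By the binomial formula, the expected trace of each power of
$$
\varepsilon^{-1}\big((I+\varepsilon A)U^*(I+\varepsilon B)U-I\big)
$$
is unchanged when $U$ is replaced by $W$. Letting $\varepsilon\to0$ shows that the two compactly supported measures in (2) have the same moments.
\end{proof}

\section{Smooth Ensembles and Comments}\label{sec:smooth}

\subsection{The minimum is rarely attained on manifolds}
Remark \ref{rem:quat} raises the question of whether the Cantor sets of Section \ref{sec:min} can always be avoided. They cannot. The obstruction is a characteristic class, as in the classical arguments of Stiefel and Hopf on division algebras (see \cite{MS}).

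\begin{theorem}\label{thm:smooth}
Assume one of the following:
\begin{enumerate}
\item $\F=\C$ and $\min(p,q)\ge\max(3,k+1)$;
\item $\F=\C$, $k=1$, $\min(p,q)=2$ and $m$ is odd;
\item $\F=\R$ and $\min(p,q)\ge2k+2$.
\end{enumerate}
Then every $k$-exact ensemble gives mass zero to every $C^1$ submanifold of $G_{p,m}$ of dimension $\Delta_k$.
\end{theorem}

\begin{remark}
For $\F=\C$ and $k=1$, the cases not covered are $\min(p,q)=1$, and $\min(p,q)=2$ with $m$ even. In the first, the Haar measure attains $\Delta_1$. In the second, the ensemble of Remark \ref{rem:quat} does. This gives the classification stated in the introduction.
\end{remark}

\begin{proof}
We use only \eqref{eq:ball} and its consequence Theorem \ref{thm:main} (1). These are symmetric under $P\mapsto I-P$, so we may assume that $p\le q$. In all three cases $r<p$, and $\Delta:=\Delta_k=\beta rq$.

Suppose that $\nu(\mathcal M)>0$ for a submanifold $\mathcal M$ of dimension $\Delta$. Choose a $C^1$ parametrization $\chi$ of a piece of $\mathcal M$ of positive mass. By Theorem \ref{thm:main} (1), the pullback of $\nu$ by $\chi$ has a density with respect to Lebesgue measure. Let $y_0$ be a Lebesgue point at which this density is positive. Let $P_0=\chi(y_0)$, let $E$ be the range of $P_0$, and let $T$ be the tangent space of $\mathcal M$ at $P_0$. Differentiating $P^2=P$ shows that every $D\in T$ maps $E$ into $E^\perp$.

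We claim that for every $r$-dimensional subspace $L\subset E$, the restriction map
\begin{equation}\label{eq:restrict}
T\to\mathrm{Hom}_\F(L,E^\perp),\qquad D\mapsto D|_L,
\end{equation}
is an isomorphism of real vector spaces. Both sides have dimension $\Delta$, so we need only injectivity. Let the columns of $U$ be an orthonormal basis of $L$. If \eqref{eq:restrict} is not injective, then the map $y\mapsto(I-\chi(y))U$, which vanishes at $y_0$, has zero derivative there in some direction.

Fix $0<\varepsilon<1$. Consider the box centered at $y_0$ with side $\delta$ in that direction and side $\varepsilon\delta$ in the $\Delta-1$ orthogonal directions. On this box, $|(I-\chi(y))U|\le C\varepsilon\delta+o(\delta)$. By \eqref{eq:ball}, its mass is at most $C(\varepsilon\delta)^\Delta$ for small $\delta$. By the choice of $y_0$, its mass is at least $c\varepsilon^{\Delta-1}\delta^\Delta$ for small $\delta$. The constants do not depend on $\varepsilon$, so we get a contradiction when $\varepsilon$ is small. This proves the claim.

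Let $\mathcal T$ be the tautological bundle over the Grassmannian of $r$-dimensional subspaces of $E$, regarded as a real vector bundle. The isomorphisms \eqref{eq:restrict} depend continuously on $L$, so $\mathcal T^{\oplus q}$ is trivial. We contradict this in each case. Below, $x$ denotes the hyperplane class. Recall that the real bundle underlying a complex line bundle has first Pontryagin class $c_1^2$ and second Stiefel--Whitney class $c_1$ modulo $2$.

In case (1), fix a three-dimensional subspace $E'\subset E$. Let $L$ be the sum of a fixed subspace orthogonal to $E'$ and a variable line in $E'$ if $r\le p-2$, or a variable plane in $E'$ if $r=p-1$. This family is a copy of $\mathbb{CP}^2$. On it the first Pontryagin class of $\mathcal T^{\oplus q}$ is $\pm qx^2\ne0$.

In case (2), the base is $\mathbb{CP}^1$ and $q$ is odd. The second Stiefel--Whitney class of $\mathcal T^{\oplus q}$ is $qx\ne0$ modulo $2$.

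In case (3), fix a four-dimensional subspace $E'\subset E$. Let $L$ be the sum of a fixed $(r-2)$-dimensional subspace orthogonal to $E'$ and a variable oriented plane in $E'$. The oriented planes in $\R^4$ form a smooth quadric surface in $\mathbb{CP}^3$, and their tautological bundle is the real bundle underlying $\mathcal O(-1)$. So the pullback of $\mathcal T^{\oplus q}$ has first Pontryagin class $qx^2\ne0$.
\end{proof}

\subsection{Comments}
Theorem \ref{thm:main} measures the information contained in one random compression. It makes no claim about the time needed to sample or apply that compression, and it would be interesting to know whether an exact ensemble can admit fast matrix--vector products. Theorem \ref{thm:smooth} also leaves two questions open. It does not identify the smallest dimension of an exact ensemble carried by manifolds, and it does not cover the real case $\min(p,q)=2k+1$.

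\appendix

\section{A lattice with non-vanishing determinant}\label{app:lattice}

We prove Lemma \ref{lem:lattice} by the standard construction of a cyclic division algebra. By Dirichlet's theorem, choose a prime $N\equiv1\pmod{2n}$, and then a prime $\ell\equiv1\pmod4$ that is a primitive root modulo $N$. The subfield of degree $n$ of the $N$th cyclotomic field is real and cyclic over $\mathbb Q$, and $\ell$ is inert in it. Let $\mathcal O$ be its ring of integers. Let $\tau$ generate its Galois group, and extend $\tau$ to $\mathcal O[i]$ by $\tau(i)=i$.

Take $a_0,\ldots,a_{n-1}$ in $\mathcal O$ if $\F=\R$, and in $\mathcal O[i]$ if $\F=\C$. Define a matrix $\gamma$, with rows and columns indexed by $\Z/n\Z$, by
$$
\gamma_{s,s+j}=\ell^{j/n}\tau^s(a_j),\qquad0\le j<n .
$$
The map $a\mapsto(\tau^sa)_s$ embeds $\mathcal O$ as a full lattice in $\R^n$. So these matrices form a full lattice $\Lambda$ in $\F^{n\times n}$.

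In the expansion of $\det\gamma$, a permutation $s\mapsto s+j_s$ contributes
\begin{equation}\label{eq:term}
\pm\,\ell^{\sum_sj_s/n}\prod_s\tau^s(a_{j_s}).
\end{equation}
This lies in $\mathcal O[i]$, since $\sum_sj_s\equiv0\pmod n$. Applying $\tau$ to $\det\gamma$ gives the determinant of $(\gamma_{s+1,t+1})_{s,t}$, which is again $\det\gamma$. Hence $\det\gamma\in\Z[i]$, and it remains to show that it is nonzero when $\gamma\ne0$.

Let $\varpi$ be a Gaussian prime dividing $\ell$. Then $\mathcal O[i]/(\varpi)\cong\mathcal O/(\ell)$ is a field. So the $\varpi$-adic order $v$ is a valuation on $\mathcal O[i]$, with $v(\ell)=1$ and $v\circ\tau=v$. The term \eqref{eq:term} has valuation $\sum_su(j_s)$, where $u(j)=j/n+v(a_j)$. The finite values of $u$ are distinct, so $u$ has a unique minimizer $j_*$. The permutation $s\mapsto s+j_*$ then gives the unique term of least valuation, and $\det\gamma\ne0$. \qed

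\section{Decomposition into band-limited densities}\label{app:band}

We prove Lemma \ref{lem:band}. Fix a band-limited probability density $\phi$, for instance the normalized squared modulus of the Fourier transform of a smooth bump function. Put $\phi_\varepsilon(Y)=\varepsilon^{-d}\phi(Y/\varepsilon)$.

Let $R$ be a continuous integrable function satisfying a bound of the form \eqref{eq:H}. Choose a continuous function $g$, supported in a ball $\{|Y|\le b\}$ with $b\ge1$, such that $0\le g\le R/4$ and $\int g\ge\frac18\int R$. The function $h=g*\phi_\varepsilon$ is nonnegative and band-limited, and $\int h=\int g$.

As $\varepsilon\to0$, it converges uniformly to $g$. For $|Y|\ge2b$ and every $a>d$, it also satisfies $h(Y)\le C_a\varepsilon^{a-d}|Y|^{-a}$. Taking $a$ large and then $\varepsilon$ small, we obtain $h\le R/2$ everywhere.

The remainder $R-h$ is again continuous and satisfies a bound of the form \eqref{eq:H}, and its integral is at most $\frac78\int R$. Starting from $R=H$ and iterating, we write $H$ as an $L^1$-convergent sum of nonnegative band-limited functions. Normalizing the summands proves the lemma. \qed

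\end{document}
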